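# Lower Bounds for the Spectral Fluctuations of Principal Submatrices and the Range of the Markov–Krein Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delete one row and the corresponding column from a unitarily invariant hermitian random matrix with prescribed eigenvalues. We prove that, for every size and every spectrum, the variance of a linear eigenvalue statistic of the submatrix with square-integrable summands lies between $1/3$ and $3$ times the value it would have for independent summands. The Berry–Esseen bound for bounded summands and Lindeberg's theorem hold as well.

We use the lower bound to find where the concentration of the Rayleigh measure, proved for polynomials by Fujie and Hasebe, breaks down. Under a second moment bound, concentration around the conditional mean given the spectrum holds for test functions in $H^{1/2}$ and for those with modulus of continuity $o(\sqrt t)$. It fails for an explicit $1/2$-Hölder function whenever a positive fraction of the eigenvalue gaps have order at least $1/N$, as for GUE. For spectra in a fixed compact interval, the continuous test functions for which convergence holds in all ensembles with a given limit are exactly the absolutely continuous ones.

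## 1 Introduction

A probability measure $\mathfrak m$ on $\mathbb R$ determines a Schwartz distribution $\tau$ through the Markov–Krein correspondence

$$\int\frac{d\mathfrak m(x)}{1-zx}=\exp\left[\int\log\frac1{1-zx}\,d\tau(x)\right];\tag{1.1}$$

see [K2]. Kerov [K1] and Bufetov [Bu] found that, for Wigner and Wishart models, this relation governs the interlacing of the eigenvalues of a large matrix with those of a principal submatrix.

Let $X_N$ be an $N\times N$ hermitian random matrix whose law is invariant under unitary conjugation. We call such a matrix *invariant*. Write $\Lambda_N=(\lambda_1\le\dots\le\lambda_N)$ for its spectrum, $\mathfrak m_N$ for its empirical eigenvalue distribution, and $\mathrm M_k$ for the $k$-th moment. Let $\tilde X_N$ be the upper left corner of size $N-1$. The Rayleigh measure $\widehat\tau_N$ of the pair is given by

$$S_N(f):=\int f\,d\widehat\tau_N=\operatorname{Tr}f(X_N)-\operatorname{Tr}f(\tilde X_N).$$

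Answering a conjecture of Goel and Yao [GY], Fujie and Hasebe [FH1, Theorem 1.1] proved the following. If $\sup_N\mathbb E\,\mathrm M_{2k}(\mathfrak m_N)<\infty$ for all $k$, and the moments of $\mathfrak m_N$ converge in probability to the (finite) moments of $\mathfrak m$, then $S_N(f)\to\int f\,d\tau$ in $L^2$ for every polynomial $f$. A version for polynomials in several matrices appears in [FH2].

In this paper we ask how far beyond polynomials one can go. Some restriction is to be expected, since $\widehat\tau_N$ has total variation $2N-1$ when the spectrum is simple. To locate it, we prove that the fluctuations of the eigenvalues of $\tilde X_N$ can never cancel by more than an absolute factor, whatever the spectrum of $X_N$ (Theorem 1.4).

We first state the asymptotic results. The symbols $\mathbb E_\Lambda$ and $\operatorname{Var}_\Lambda$ refer to conditioning on $\Lambda_N$. For $0<\alpha<1$ let

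$$W_\alpha(x)=\sum_{k\ge0}2^{-k\alpha}\cos(2^kx)$$

be the Weierstrass function, which is bounded and $\alpha$-Hölder. We say that the spectra are *separated* if

$$\lim_{\kappa\downarrow0}\liminf_{N\to\infty}\mathbb P\big[\#\{i:\lambda_{i+1}-\lambda_i\ge\kappa/N\}\ge\kappa N\big]=1.\tag{1.2}$$

**Theorem 1.1.** Let $X_N$ be invariant, with $\sup_N\mathbb E\,\mathrm M_2(\mathfrak m_N)<\infty$.

(i) Let $f:\mathbb R\to\mathbb R$ be Borel. Suppose that its modulus of continuity satisfies $\omega_f(t)=o(\sqrt t)$ as $t\downarrow0$, or that $\iint|f(x)-f(y)|^2|x-y|^{-2}\,dx\,dy<\infty$. Then $S_N(f)-\mathbb E_\Lambda S_N(f)\to0$ in $L^2$.

(ii) Assume also (1.2). Let $0<\alpha<1$ and $\sigma_N^2=\operatorname{Var}_\Lambda S_N(W_\alpha)$. As $N\to\infty$, the ratio $\sigma_N/N^{1/2-\alpha}$ and its reciprocal are bounded in probability, and $(S_N(W_\alpha)-\mathbb E_\Lambda S_N(W_\alpha))/\sigma_N$ converges in law to the standard normal distribution. Moreover, for any $\Lambda_N$-measurable centerings $c_N$,

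$$\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\mathbb P\big[|S_N(W_\alpha)-c_N|\le\epsilon N^{1/2-\alpha}\big]=0.\tag{1.3}$$

In particular, no such centering makes $S_N(W_{1/2})-c_N$ tend to zero in probability.

Convergence to a limit is more demanding than concentration. If $\mathfrak m$ is supported in $[a,b]$, then $\tau$ is the derivative of a Rayleigh function $\xi$, with $0\le\xi\le1$, which equals $0$ to the left of $a$ and $1$ to the right of $b$ [K2].

**Theorem 1.2.** Fix a probability measure $\mathfrak m$ on $[a,b]$ and a real function $f\in C[a,b]$. The following are equivalent.

(a) $S_N(f)$ converges in probability for every sequence of invariant matrices with spectra in $[a,b]$ such that $\mathfrak m_N\to\mathfrak m$ weakly in probability.

(b) $f$ is absolutely continuous.

In that case the limit is $f(b)-\int_a^bf'\xi\,dx$.

**Remark 1.3.**

(i) GUE and complex Wishart matrices, in their usual scalings, satisfy (1.2). Indeed, on a compact interval inside the bulk their one-point function is $O(N)$. Being determinantal with a hermitian kernel, they have two-point function $O(N^2)$ there. The expected number of gaps shorter than $\kappa/N$ in this interval is thus $O(\kappa N)$, and Markov's inequality applies.

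(ii) The exponent $1/2$ is therefore critical for GUE in the Hölder scale. It is also critical in the Sobolev scale, since $W_\alpha$ is locally in $H^s$ for $s<\alpha$ and may be cut off outside $[-3,3]$. In particular, the weak convergence in [GY, Conjecture 1.1] cannot be understood as convergence against all bounded continuous functions.

(iii) Fluctuation theorems for $S_N(f)$ are known for Wigner matrices [ES, So], sample covariance matrices [CE] and the $\beta$-Jacobi corners process [GZ]. They give explicit variances at the scale $N^{-1/2}$, for those ensembles and for test functions with at least one weak derivative. Our results concern general spectra and rough functions. They are conditional on the spectrum and determine the variance only up to constants.

Fujie and Hasebe mention the explicit Vandermonde density of the eigenvalues of $\tilde X_N$ and leave open whether it is a useful route to their theorem. Our proof of Theorem 1.1 rests on this density.

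Fix a deterministic spectrum with distinct values $a_0<\dots<a_n$, where $n\ge1$, and arbitrary multiplicities. Almost surely, each gap $(a_{j-1},a_j)$ contains exactly one eigenvalue $x_j$ of $\tilde X_N$, and

$$S_N(f)=\sum_{i=0}^nf(a_i)-\sum_{j=1}^nf(x_j).$$

The gap also contains exactly one critical point $\eta_j$ of $\det(z-X_N)$. The $\eta_j$ are the negative atoms of the measure associated with $\mathfrak m_N$ by (1.1). Put

$$\ell_j=\Big(\sum_{i=1}^N(\eta_j-\lambda_i)^{-2}\Big)^{-1/2},\qquad J_j=[\eta_j-\ell_j/2,\ \eta_j+\ell_j/2].$$

Let $\operatorname{osc}(f,J)$ be the standard deviation of $f$ under the uniform law on $J$. The next theorem is the central result of the paper.

**Theorem 1.4.** Fix any spectrum as above and a real Borel function $f$ with $f(x_j)\in L^2$ for all $j$. Set

$$Y_j=f(x_j)-\mathbb Ef(x_j),\qquad B^2=\sum_j\mathbb EY_j^2,\qquad\sigma^2=\operatorname{Var}S_N(f).$$

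The following hold, with absolute constants $c,C>0$.

(i) $\dfrac13B^2\le\sigma^2\le3B^2$.

(ii) $\sigma^2\ge c\sum_j\operatorname{osc}(f,J_j)^2$.

(iii) If $B>0$ and $|Y_j|\le M$ almost surely for all $j$, then the law of $(S_N(f)-\mathbb ES_N(f))/\sigma$ is within Kolmogorov distance $CM/B$ of the standard normal law.

(iv) That distance tends to zero along any sequence of spectra and functions for which $B>0$ and $B^{-2}\sum_j\mathbb E[Y_j^2\,1_{\{|Y_j|>\epsilon B\}}]\to0$ for every $\epsilon>0$.

For (i) we follow the scheme of Helffer and Sjöstrand [HS], in the form that compares one-dimensional conditional laws with the off-diagonal part of the Hessian [Le, BC]. Here the Hessian is unbounded and the gaps may have any lengths. The key observation is that Hardy's inequality in each gap absorbs the interaction with all the other gaps, with a factor $2/3$.

For (iii) we use the familiar passage from a zero-free region to normal approximation; see for instance [LPRS]. We obtain a region independent of the spectrum by trapping the zeros of a multiple orthogonal polynomial of Angelesco type with complex weights.

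Section 2 contains the joint density and some elementary inequalities. Section 3 proves Theorems 1.4, 1.1 and 1.2, in that order. Two standard analytic facts are verified in Appendix A.

## 2 Preliminaries

### 2.1 The eigenvalues of the principal submatrix

Let $s_i\ge1$ be the multiplicity of $a_i$. By Cramer's rule,

$$\frac{\det(z-\tilde X_N)}{\det(z-X_N)}=\sum_{i=0}^n\frac{q_i}{z-a_i},\tag{2.1}$$

where $q_i$ is the squared norm of the projection of the last basis vector onto the eigenspace of $a_i$. By invariance, $(q_0,\dots,q_n)$ has the Dirichlet law with parameters $(s_0,\dots,s_n)$. The Dixon–Anderson formula states that the zeros $x_1<\dots<x_n$ of (2.1) then have density proportional to

$$\prod_{j<k}(x_k-x_j)\prod_{j=1}^nw(x_j),\qquad w(x)=\prod_{i=0}^n|x-a_i|^{s_i-1},\tag{2.2}$$

on $\prod_j(a_{j-1},a_j)$. See [An] and [Fo, Section 4.2], or [Ba] for simple spectra. The weight $w$ is log-concave on each gap.

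Put $g(z)=\sum_is_i/(z-a_i)$, so that $g(\eta_j)=0$ and $g'(\eta_j)=-\ell_j^{-2}$. Partial fractions give

$$\frac N{g(z)}=z-\mathrm M_1(\mathfrak m_N)-\sum_j\frac{N\ell_j^2}{z-\eta_j}.\tag{2.3}$$

Comparing the coefficients of $1/z$ at infinity, we find

$$\sum_j\ell_j^2=\frac{v_N}N,\qquad v_N:=\mathrm M_2(\mathfrak m_N)-\mathrm M_1(\mathfrak m_N)^2.\tag{2.4}$$

We also use Boole's classical identity: for $t>0$, the set $\{x\in\mathbb R:|g(x)|\ge t\}$ has Lebesgue measure $2N/t$.

### 2.2 Inequalities on an interval

For $I=[a,b]$ with $a<b$ define

$$h_I(x)=\frac{(x-a)(b-x)}{b-a},\qquad x\in I.$$

This function is concave and is at most the distance from $x$ to $\partial I$. For interior points $x$ we have $1/h_I(x)=\int_{\mathbb R\setminus I}(t-x)^{-2}dt$.

The first lemma is in the spirit of the estimates behind the weighted Hilbert inequality of [MV].

**Lemma 2.1.** Let $I_1,\dots,I_n$ be disjoint compact intervals, and write $h_k=h_{I_k}$. If $y_k\in I_k$ and $x$ is interior to $I_j$, then

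$$\sum_{k\ne j}\frac{h_k(y_k)}{(y_k-x)^2}\le\frac1{4h_j(x)}.$$

*Proof.* For $I_k=[a,b]$ put $A=\int_a^{y_k}(t-x)^{-2}dt$ and $A'=\int_{y_k}^b(t-x)^{-2}dt$. Evaluating the integrals gives

$$\frac{h_k(y_k)}{(y_k-x)^2}=\frac{AA'}{A+A'}\le\frac{A+A'}4=\frac14\int_{I_k}\frac{dt}{(t-x)^2}.$$

Now sum over $k\ne j$. ∎

**Lemma 2.2.** Let $\rho=e^{-U}$ be a probability density on a compact interval $I$, with $U$ smooth and convex on $I$. Write $h=h_I$, and let $m$ be the mean of $\rho$.

(i) If $u$ is real, smooth and vanishes on $\partial I$, then
$$\int_I\frac{((\rho u)')^2}\rho\ge\int_I\Big(\frac1{4h^2}+\frac{U''}2\Big)u^2\rho.$$

(ii) For smooth complex $\phi$, we have $\operatorname{Var}_\rho\phi\le4\int_Ih^2|\phi'|^2\rho$.

(iii) The standard deviation of $\rho$ is at most $\frac32h(m)$.

*Proof.* (i) Put $y=u\sqrt\rho$. The left side equals

$$\int\Big(y'-\frac{U'}2y\Big)^2=\int y'^2+\int\Big(\frac{U''}2+\frac{U'^2}4\Big)y^2.$$

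Since $h'^2-2hh''=1$, another integration by parts gives Hardy's inequality

$$\int y'^2-\int\frac{y^2}{4h^2}=\int\Big(y'-\frac{h'}{2h}y\Big)^2\ge0.$$

(ii) We may assume that $\phi$ is real and centered. Solve $-(\rho u)'=\phi\rho$ with $u=0$ on $\partial I$. By (i), with norms in $L^2(\rho)$,

$$\|\phi\|^2=\int u\phi'\rho\le\|u/h\|\,\|h\phi'\|\le2\|\phi\|\,\|h\phi'\|.$$

(iii) We may assume that $I=[0,1]$ and $m\le1/2$. Let $s$ be the standard deviation. A nonnegative variable $Z$ with log-concave density satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$ [BMP]. Hence $s\le m$, which suffices if $m\le1/3$.

If $m\ge1/3$, then $h(m)\ge2/9$. By (ii) and $h\le1/4$,

$$s^2\le4\int h^2\rho\le\int h\rho=h(m)-s^2.$$

Thus $s^2\le h(m)/2\le\frac94h(m)^2$. ∎

### 2.3 Integration by parts on a box

Let $e^{-V}$ be a probability density on a compact box $I_1\times\dots\times I_n$, with $V$ smooth up to the boundary. Norms and inner products are those of $L^2(e^{-V})$.

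We call a smooth real vector field $u=(u_1,\dots,u_n)$ *tangent* if each $u_j$ vanishes where $x_j\in\partial I_j$. Put $\partial_j^*=-\partial_j+\partial_jV$. For tangent $u$ and smooth $F$ we have $\langle F,\partial_j^*u_j\rangle=\langle\partial_jF,u_j\rangle$. In particular, $\partial_j^*u_j$ is orthogonal to every function that does not depend on $x_j$.

For $j\ne k$, the function $\partial_ku_j$ also vanishes where $x_j\in\partial I_j$. Two integrations by parts and the relation $\partial_k\partial_j^*=\partial_j^*\partial_k+\partial_j\partial_kV$ therefore give

$$\langle\partial_j^*u_j,\partial_k^*u_k\rangle=\mathbb E[\partial_ku_j\,\partial_ju_k]+\mathbb E[(\partial_j\partial_kV)\,u_ju_k].\tag{2.5}$$

A *cosine polynomial* is a finite real linear combination of the functions $\prod_j\cos\big(\pi k_j(x_j-\min I_j)/|I_j|\big)$, with integers $k_j\ge0$. Its gradient is tangent.

Put $L_j=\partial_j^*\partial_j$ and $L_S=\sum_{j\in S}L_j$. By Proposition A.1, the functions $L_S\psi$, with $\psi$ a cosine polynomial, are dense in

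$$\mathcal H_S=\{G\in L^2:\ \mathbb E[G\mid x_k,\ k\notin S]=0\}.$$

## 3 Proof of the main results

### 3.1 Proof of Theorem 1.4

We first work with smooth densities on compact boxes, and pass to (2.2) at the end.

**Definition 3.1.** Let $I_1,\dots,I_n$ be disjoint compact intervals, ordered from left to right, and let $K\ge1$. A law on $\prod_jI_j$ is *$K$-regular* if its density has the form

$$e^{-V}=\text{const}\cdot\prod_{j<k}(x_k-x_j)\prod_jw_j(x_j)\beta_j(x_j),$$

where $w_j$ and $\beta_j$ are smooth and positive on $I_j$, $w_j$ is log-concave, and $\max\beta_j\le K\min\beta_j$. It is *regular* if $K=1$.

For such a law, $\partial_j\partial_kV=-(x_j-x_k)^{-2}$ when $j\ne k$. Define

$$\mathcal I(u)=\sum_{j\ne k}\mathbb E\frac{|u_ju_k|}{(x_j-x_k)^2},$$

where the sum runs over ordered pairs.

**Lemma 3.2.** For a $K$-regular law and a tangent field $u$,

$$\mathcal I(u)\le\frac{2K}3\sum_j\|\partial_j^*u_j\|^2.$$

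*Proof.* Write $h_j=h_{I_j}(x_j)$ and $D_j=\sum_{k\ne j}(x_j-x_k)^{-2}$. The inequality $2|u_ju_k|\le u_j^2+u_k^2$ gives

$$\mathcal I(u)\le\sum_j\mathbb E[D_ju_j^2].$$

The inequality $2|u_ju_k|\le u_j^2h_k/h_j+u_k^2h_j/h_k$ and Lemma 2.1 give

$$\mathcal I(u)\le\sum_j\mathbb E\frac{u_j^2}{4h_j^2}.$$

With $P_j=1/(4h_j^2)+D_j/2$ we thus have

$$\tfrac32\,\mathcal I(u)\le\sum_j\mathbb E[P_ju_j^2].\tag{3.1}$$

Now fix all variables except $x_j$. The conditional density is proportional to $\rho\beta_j$, where $\rho=e^{-U}$ and $U''\ge D_j$. Lemma 2.2(i), applied to $\beta_ju_j$, yields

$$\int(\partial_j^*u_j)^2\rho\beta_j=\int\frac{((\rho\beta_ju_j)')^2}{\rho\beta_j}\ge\frac1{\max\beta_j}\int P_j\,\beta_j^2u_j^2\,\rho\ge\frac1K\int P_ju_j^2\,\rho\beta_j.$$

Hence $\mathbb E[P_ju_j^2]\le K\|\partial_j^*u_j\|^2$, and (3.1) finishes the proof. ∎

For a cosine polynomial $\psi$, let $\nabla_S\psi$ be the field with components $\partial_k\psi$ for $k\in S$ and $0$ otherwise. For this field the first term on the right of (2.5) is nonnegative. Therefore

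$$\sum_{k\in S}\|L_k\psi\|^2\le\|L_S\psi\|^2+\mathcal I(\nabla_S\psi).\tag{3.2}$$

Let $\mathbb E_j$ denote conditional expectation given all variables except $x_j$.

**Proposition 3.3.** For a $K$-regular law with $K<3/2$ and every real $F\in L^2$,

$$\operatorname{Var}F\le\frac1{1-2K/3}\sum_j\|F-\mathbb E_jF\|^2.$$

*Proof.* Take $S=\{1,\dots,n\}$. By (3.2) and Lemma 3.2, $(1-2K/3)\sum_j\|L_j\psi\|^2\le\|L_S\psi\|^2$. Hence

$$\langle F,L_S\psi\rangle=\sum_j\langle F-\mathbb E_jF,L_j\psi\rangle\le\Big(\sum_j\|F-\mathbb E_jF\|^2\Big)^{1/2}\frac{\|L_S\psi\|}{\sqrt{1-2K/3}}.$$

Let $L_S\psi$ tend to $F-\mathbb EF$. ∎

The next proposition is the lower bound.

**Proposition 3.4.** For a regular law and smooth real functions $f_j$,

$$\operatorname{Var}\sum_jf_j(x_j)\ge\frac13\sum_j\operatorname{Var}f_j(x_j).$$

*Proof.* We may assume that $n\ge2$ and that each $f_j(x_j)$ is centered. Put $F=\sum_jf_j$, $B^2=\sum_j\|f_j\|^2$ and $\theta=2/3$.

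Let $p_j$ be the marginal density of $x_j$. Define $u_j$, a function of $x_j$ alone, by $-(p_ju_j)'=f_jp_j$ and $u_j=0$ on $\partial I_j$. Set $G_j=\partial_j^*u_j$. For every smooth $\chi(x_j)$ we have $\langle G_j,\chi\rangle=\langle u_j,\chi'\rangle=\langle f_j,\chi\rangle$. Thus $\mathbb E[G_j\mid x_j]=f_j$. Since $G_j$ is orthogonal to $f_k$ for $k\ne j$, we obtain

$$\Big\langle F,\sum_jG_j\Big\rangle=B^2.\tag{3.3}$$

We next bound $\|G_j\|$. Fix $j$, let $S$ consist of the other indices, and let $\psi$ be a cosine polynomial. Apply Lemma 3.2 to the field with $j$-th component $u_j$ and other components $\partial_k\psi$. Since $\partial_ku_j=0$ for $k\in S$, formula (2.5) shows that the terms of $\mathcal I$ involving $j$ add up to at least $2|\langle G_j,L_S\psi\rangle|$. Using (3.2) on the right side, we get

$$2|\langle G_j,L_S\psi\rangle|+\mathcal I(\nabla_S\psi)\le\theta\big(\|G_j\|^2+\|L_S\psi\|^2+\mathcal I(\nabla_S\psi)\big).$$

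As $\theta<1$, the terms $\mathcal I(\nabla_S\psi)$ can be dropped from both sides. Now let $L_S\psi$ tend to $(G_j-f_j)/\theta\in\mathcal H_S$. Since $\langle G_j,G_j-f_j\rangle=\|G_j-f_j\|^2$, this gives $\|G_j-f_j\|^2\le\theta^2\|G_j\|^2$. By Pythagoras,

$$(1-\theta^2)\|G_j\|^2\le\|f_j\|^2.$$

Finally, (2.5) and Lemma 3.2 for the field $u=(u_1,\dots,u_n)$ give

$$\Big\|\sum_jG_j\Big\|^2\le\sum_j\|G_j\|^2+\mathcal I(u)\le(1+\theta)\sum_j\|G_j\|^2\le\frac{B^2}{1-\theta}=3B^2.$$

By (3.3) and the Cauchy–Schwarz inequality, $B^4\le3B^2\|F\|^2$. ∎

For the normal approximation we need a zero-free region that does not shrink with $n$.

**Proposition 3.5.** For a regular law and continuous functions $\gamma_j:I_j\to\mathbb C$ with $|\gamma_j-1|\le1/100$, we have $\mathbb E\prod_j\gamma_j(x_j)\ne0$.

*Proof.* Let

$$\Omega_k=\{m+\zeta:\ m\in I_k,\ \zeta\in\mathbb C,\ |\zeta|\le h_k(m)/9\}.$$

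These sets are compact and disjoint, and they are convex because $h_k$ is concave. For $z\in\Omega:=\prod_k\Omega_k$ put

$$T_j(z)=\frac{\int_{I_j}x\prod_{k\ne j}(x-z_k)\,\gamma_jw_j\,dx}{\int_{I_j}\prod_{k\ne j}(x-z_k)\,\gamma_jw_j\,dx}.$$

We claim that the denominator is nonzero and that $T_j(z)$ is interior to $\Omega_j$.

Write $z_k=m_k+\zeta_k$ as in the definition of $\Omega_k$. Let $\rho$ be the log-concave probability density on $I_j$ proportional to $w_j(x)\prod_{k\ne j}|x-m_k|$, and let $m$ be its mean. Let $\Phi$ be a constant multiple of $\prod_{k\ne j}(x-z_k)/(x-m_k)$ with norm $1$ in $L^2(\rho)$. For $x\in I_j$ we have $|x-z_k|\ge\frac89|x-m_k|$, so Lemma 2.1 gives

$$\Big|\frac{\Phi'}\Phi\Big|\le\sum_{k\ne j}\frac{|\zeta_k|}{|x-z_k||x-m_k|}\le\frac18\sum_{k\ne j}\frac{h_k(m_k)}{(x-m_k)^2}\le\frac1{32h_j(x)}.$$

By Lemma 2.2(ii), $\operatorname{Var}_\rho\Phi\le1/256$, and hence $|\int\Phi\rho|\ge0.998$. The distance from $\gamma_j\Phi$ to $\Phi$ in $L^2(\rho)$ is at most $0.01$. Therefore

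$$\sqrt{\operatorname{Var}_\rho(\gamma_j\Phi)}\le0.0725,\qquad\Big|\int\gamma_j\Phi\rho\Big|\ge0.988.$$

The Cauchy–Schwarz inequality and Lemma 2.2(iii) now yield

$$|T_j(z)-m|=\frac{|\int(x-m)\gamma_j\Phi\rho|}{|\int\gamma_j\Phi\rho|}\le\frac32\cdot\frac{0.0725}{0.988}\,h_j(m)<\frac{h_j(m)}9.$$

This proves the claim.

By Brouwer's theorem, $T=(T_1,\dots,T_n)$ has a fixed point in $\Omega$. A point $z\in\Omega$ is fixed exactly when $q(x)=\prod_k(x-z_k)$ satisfies

$$\int_{I_j}q\,\gamma_jw_j\,dx=0,\qquad j=1,\dots,n.\tag{3.4}$$

Fix such a polynomial $q$.

The expectation in the statement is a nonzero multiple of $\det\big(\int_{I_j}x^{i-1}\gamma_jw_j\,dx\big)_{i,j=1}^n$. Suppose that it vanishes. Then some nonzero polynomial $p$ of degree less than $n$ also satisfies (3.4).

Consider the set of $t\in\mathbb C$ for which the monic polynomial $q+tp$ has one zero in each $\Omega_k$. This set contains $0$, and it is compact because $\Omega$ is compact and $p\ne0$. For each of its elements, the zeros form a fixed point of $T$, so they lie in the interiors of the $\Omega_k$. By continuity of zeros, the set is also open. No nonempty subset of $\mathbb C$ is both compact and open, so we have a contradiction. ∎

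We return to the law (2.2) and locate a single eigenvalue.

**Lemma 3.6.** There are absolute constants $c,C>0$ such that the density $p_j$ of $x_j$ satisfies

$$\frac c{\ell_j}1_{J_j}(x)\le p_j(x)\le\frac C{\ell_j}\exp\Big(-\frac{|x-\eta_j|}{4\ell_j}\Big).$$

Moreover, $|g(x)|\ge1/(2\ell_j)$ whenever $x\in(a_{j-1},a_j)$ and $|x-\eta_j|\ge\ell_j$.

*Proof.* Write $\eta=\eta_j$ and $\ell=\ell_j$, and note that $|\eta-a_i|>\ell$ for all $i$. In the gap, $g$ is decreasing and

$$g(x)=-(x-\eta)\sum_i\frac{s_i}{(x-a_i)(\eta-a_i)},$$

where every term of the sum is positive. Hence $|g|\le1/\ell$ on $J_j$, and $|g(\eta\pm\ell)|\ge1/(2\ell)$. This proves the last assertion.

It suffices to prove the density bounds for the conditional density $\rho$ of $x_j$ given the other variables. This density is log-concave, and $(\log\rho)'=g+e$, where

$$e(x)=\sum_{k\ne j}\frac1{x-x_k}-\sum_{i=0}^n\frac1{x-a_i}.$$

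By interlacing, the terms coming from either side of $x$ form an alternating sum with decreasing absolute values. So

$$-\frac1{x-a_{j-1}}\le e(x)\le\frac1{a_j-x}.$$

It follows that $|(\log\rho)'|\le3/\ell$ on $J_j$ and $|(\log\rho)'(\eta)|\le1/\ell$. By concavity, $\rho(x)\le\rho(\eta)\exp(|x-\eta|/\ell)$ throughout the gap.

If $a_j-\eta\ge5\ell$, we also have $(\log\rho)'\le-1/(4\ell)$ at $\eta+\ell$, and hence to the right of that point. The left side is symmetric. In all cases,

$$\rho(x)\le\rho(\eta)\exp\Big(7-\frac{|x-\eta|}{4\ell}\Big),\qquad\text{and}\qquad\rho\ge\rho(\eta)\exp(-3/2)\ \text{ on }J_j.$$

Since $\int\rho=1$, the number $\ell\rho(\eta)$ lies between two positive absolute constants. ∎

*Proof of Theorem 1.4.* Conditioning (2.2) on a product of compact subintervals of the gaps gives a regular law. As the subintervals exhaust the gaps, these laws converge to (2.2) in total variation. A bounded Borel function is an almost everywhere limit of smooth functions with the same bound, and a square-integrable function is an $L^2$ limit of its truncations. The inequalities in (i) and (iii) pass to these limits, and recentering in (iii) only replaces $M$ by $2M$. For these two parts we may therefore assume that the law is regular and $f$ is smooth.

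Put $F=\sum_jY_j=\mathbb ES_N(f)-S_N(f)$.

(i) We have $\|F-\mathbb E_jF\|=\|Y_j-\mathbb E_jY_j\|\le\|Y_j\|$. Apply Proposition 3.3 with $K=1$, and Proposition 3.4.

(ii) Lemma 3.6 gives $\mathbb EY_j^2\ge c\operatorname{osc}(f,J_j)^2$. Combine this with (i).

(iii) By scaling we take $M=1$. Let $r=1/101$. For $|z|\le r$ we have $|e^{zY_j}-1|\le1/100$. By Proposition 3.5, the function $\Psi(z)=\log\mathbb Ee^{zF}$, with $\Psi(0)=0$, is analytic on a neighborhood of this disc.

For real $|t|\le r$, the law tilted by $e^{tF}$ is $\frac98$-regular. Use the superscript $t$ for this law, and put $Q=\sum_jY_j^2$. Proposition 3.3 gives

$$\Psi''(t)=\operatorname{Var}^tF\le4\,\mathbb E^tQ,\qquad\operatorname{Var}^tQ\le4\sum_j\mathbb E^tY_j^4\le4\,\mathbb E^tQ.$$

Hence $|\frac d{dt}\mathbb E^tQ|=|\operatorname{Cov}^t(Q,F)|\le4\,\mathbb E^tQ$. It follows that $\mathbb E^tQ\le e^{4r}B^2$ and $\Psi''(t)\le5B^2$. Since $\Psi'(0)=0$,

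$$\operatorname{Re}\Psi(z)\le\Psi(\operatorname{Re}z)\le\tfrac52r^2B^2,\qquad|z|\le r.$$

By the Borel–Carathéodory inequality, the $k$-th Taylor coefficient of $\Psi$ has modulus at most $5B^2r^{2-k}$. Using the lower bound $B^2\le3\sigma^2$, we find

$$\Big|\Psi\Big(\frac{it}\sigma\Big)+\frac{t^2}2\Big|\le\frac{30|t|^3}{r\sigma}\le\frac{t^2}4\qquad\text{for real }|t|\le\frac{r\sigma}{120}.$$

In this range, $|\mathbb Ee^{itF/\sigma}-e^{-t^2/2}|\le30(r\sigma)^{-1}|t|^3e^{-t^2/4}$. Esseen's smoothing inequality bounds the Kolmogorov distance by an absolute multiple of $1/\sigma$, and $1/\sigma\le\sqrt3/B$.

(iv) Normalize $B=1$. Let $\epsilon\to0$ slowly enough along the sequence that $\sum_j\mathbb E[Y_j^21_{\{|Y_j|>\epsilon\}}]\to0$. Write $Y_j=Y_j'+Y_j''$, where $Y_j'$ is $Y_j1_{\{|Y_j|\le\epsilon\}}$ minus its mean.

The gaps are disjoint, so each of these two families comes from a single test function. By (i), $\operatorname{Var}\sum_jY_j''\to0$, while $\sigma^2\ge1/3$. Since $|Y_j'|\le2\epsilon$ and $\sum_j\mathbb EY_j'^2\to1$, part (iii) applied to $\sum_jY_j'$ finishes the proof. ∎

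**Remark 3.7.**

(i) Neither constant in Theorem 1.4(i) can be replaced by $1$. For the spectrum $(-1,0,1)$, the ratio $\sigma^2/B^2$ is $12/11$ for $f(x)=x$ and $10/11$ for $f(x)=|x|$. We do not know the best constants. The proof does not cover real symmetric matrices, where the weight in (2.2) need not be log-concave.

(ii) The theorem also bounds the speed of convergence in [FH1]. Equivalence of norms on polynomials of degree at most $k$ gives $\operatorname{osc}(x^k,J_j)^2\ge c_k\ell_j^2\eta_j^{2k-2}$. By (2.3), $N\sum_j\ell_j^2\eta_j^{2k-2}$ is the Boolean cumulant $\mathrm b_{2k}(\mathfrak m_N)$. Under the hypotheses of [FH1], Fatou's lemma thus yields, with some $c_k'>0$,

$$\liminf_{N\to\infty}N\,\|\mathrm M_k(\widehat\tau_N)-\mathrm M_k(\tau)\|_{L^2}^2\ge c_k'\,\mathrm b_{2k}(\mathfrak m).$$

The right side is positive if the support of $\mathfrak m$ has at least three points.

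(iii) Since $f$ is arbitrary, the quantized model of [GY] is included. Given a signature $\nu$ of $U(N)$, take the spectrum $\{\nu_i+N-i\}$. For integers $m_j$, row operations show that the integral of the Vandermonde determinant over $\prod_j[m_j,m_j+1]$ equals its value at $(m_j)$. By the branching rule and Weyl's dimension formula, $\{\lfloor x_j\rfloor\}$ therefore has the law of $\{\mu_i+N-1-i\}$. Here $\mu$ is a component of the restriction of $\nu$ to $U(N-1)$, chosen with probability proportional to its dimension. So parts (i), (iii) and (iv) of Theorem 1.4 hold for $\sum_if(\mu_i+N-1-i)$, for every $\nu$ and with the same constants.

### 3.2 Proof of Theorem 1.1

We condition on $\Lambda_N$. A spectrum with only one distinct value has conditional variance zero, so it causes no difficulty in (i). Under (1.2) its probability tends to zero.

(i) Subadditivity gives $\omega_f(t)\le(1+Nt)\,\omega_f(1/N)$. By Lemma 3.6,

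$$\operatorname{Var}_\Lambda f(x_j)\le\mathbb E_\Lambda|f(x_j)-f(\eta_j)|^2\le C\,\omega_f(1/N)^2(1+N^2\ell_j^2).$$

Theorem 1.4(i) and (2.4) then give

$$\operatorname{Var}_\Lambda S_N(f)\le C(1+v_N)\,N\omega_f(1/N)^2.$$

Since $\sup_N\mathbb Ev_N<\infty$, this settles the first case.

For the second case, (2.4) implies $\ell_j\le\sqrt{v_N/N}$. By Lemma 3.6,

$$p_j(x)p_j(y)\le\frac C{\ell_j^2}\exp\Big(-\frac{|x-y|}{4\ell_j}\Big)\le\frac{C'}{|x-y|^2}\exp\Big(-\frac{|x-y|}8\sqrt{\frac N{v_N}}\Big).$$

The densities $p_j$ live on disjoint gaps. Hence

$$\operatorname{Var}_\Lambda S_N(f)\le C\iint\frac{|f(x)-f(y)|^2}{|x-y|^2}\exp\Big(-\frac{|x-y|}8\sqrt{\frac N{v_N}}\Big)\,dx\,dy.$$

As $v_N/N\to0$ in probability, the expectation of the right side tends to zero by dominated convergence.

(ii) For $0<\kappa<1$, let $\mathcal G_N(\kappa)$ be the set of spectra that have $v_N\le1/\kappa$ and at least $\kappa N$ gaps of length at least $\kappa/N$. Our assumptions give

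$$\lim_{\kappa\downarrow0}\liminf_{N\to\infty}\mathbb P[\Lambda_N\in\mathcal G_N(\kappa)]=1.\tag{3.5}$$

Fix a spectrum in $\mathcal G_N(\kappa)$, with $N\ge1/\kappa$. By (2.4), every $\ell_j$ is at most $(\kappa N)^{-1/2}\le1$. Below, constants may depend on $\alpha$ and $\kappa$.

We first show that many $\ell_j$ have order at least $1/N$. Put $\delta=\kappa^2/16$. Suppose that a gap has length at least $\kappa/N$ but $\ell_j<\delta/N$. By Lemma 3.6, $|g|\ge N/(2\delta)$ on a subset of this gap of measure at least $\kappa/(2N)$. By Boole's identity, the whole set $\{|g|\ge N/(2\delta)\}$ has measure $4\delta$. There are thus at most $8\delta N/\kappa=\kappa N/2$ such gaps, and at least $\kappa N/2$ indices have $\ell_j\ge\delta/N$.

Combining this with Hölder's inequality and (2.4), we get

$$cN^{1-2\alpha}\le\sum_j\ell_j^{2\alpha}\le N^{1-\alpha}(v_N/N)^\alpha\le CN^{1-2\alpha}.$$

Take $f=W_\alpha$ in Theorem 1.4. Lemma 3.6, Proposition A.2 and Hölder continuity give

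$$c\,\ell_j^{2\alpha}\le\mathbb E_\Lambda Y_j^2\le C\ell_j^{2\alpha},\qquad\mathbb E_\Lambda|Y_j|^3\le C\ell_j^{3\alpha}.$$

By Theorem 1.4(i), both $B^2$ and $\sigma_N^2$ are comparable to $N^{1-2\alpha}$. Furthermore,

$$B^{-3}\sum_j\mathbb E_\Lambda|Y_j|^3\le\frac{C\max_j\ell_j^\alpha}B\le CN^{(\alpha-1)/2}\longrightarrow0.$$

So Theorem 1.4(iv) applies along every sequence of spectra taken from the sets $\mathcal G_N(\kappa)$. Consequently, the conditional Kolmogorov distance to the normal law tends to zero uniformly on $\mathcal G_N(\kappa)$.

On this set $c_N$ is a constant once we condition on $\Lambda_N$. The event in (1.3) therefore has conditional probability at most $C\epsilon+o(1)$, uniformly. All the assertions now follow from (3.5). ∎

### 3.3 Proof of Theorem 1.2

**(b) ⇒ (a).** By interlacing, $\xi_N(x)=\widehat\tau_N((-\infty,x])$ takes values in $\{0,1\}$. For absolutely continuous $f$,

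$$S_N(f)=f(b)-\int_a^bf'\xi_N\,dx.$$

The theorem of Fujie and Hasebe quoted in the introduction gives $\int_a^bp\,\xi_N\to\int_a^bp\,\xi$ in probability for every polynomial $p$. Since $|\xi_N-\xi|\le1$, it remains to approximate $f'$ by polynomials in $L^1[a,b]$.

**(a) ⇒ (b).** Let $E\subset[a,b)$ be a finite disjoint union of intervals $[u,v)$. Write $f[E]=\sum(f(v)-f(u))$, which is finitely additive in $E$. The distributional derivative of $1_{E\cup[b,\infty)}$ has the form

$$\tau_E=\sum_{i=0}^n\delta_{a_i}-\sum_{j=1}^n\delta_{y_j},\qquad a\le a_0<y_1<a_1<\dots<a_n\le b,$$

and $\int f\,d\tau_E=f(b)-f[E]$. It corresponds under (1.1) to the probability measure $\mathfrak m_E=\sum_i\pi_i\delta_{a_i}$, where the weights $\pi_i>0$ are defined by

$$\frac{\prod_j(z-y_j)}{\prod_i(z-a_i)}=\sum_i\frac{\pi_i}{z-a_i}.$$

Let $X_N^E$ be invariant, with eigenvalues $a_i$ of multiplicities $s_i$ such that $s_i/N\to\pi_i$. The Dirichlet weights in (2.1) converge in probability to the $\pi_i$, so $x_j\to y_j$. Since $f$ is continuous, these matrices satisfy

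$$S_N(f)\longrightarrow f(b)-f[E]\quad\text{in probability}.\tag{3.6}$$

Divide $[a,b)$ into $k$ equal cells. From each cell take the initial interval whose length is the integral of $\xi$ over that cell, and let $E_k$ be the union of these intervals. Then $1_{E_k}\to\xi$ in the weak-$*$ topology of $L^\infty[a,b]$.

Suppose that $f$ is not absolutely continuous. Keeping only increments of one sign, we find $\epsilon>0$ and finite unions $A_k$ of half-open intervals with $|A_k|\to0$ and $|f[A_k]|\ge\epsilon$. Put

$$E^{(2k-1)}=E_k\cup A_k,\qquad E^{(2k)}=E_k\setminus A_k.$$

The indicators of these sets still converge weak-$*$ to $\xi$, so the moments of $\tau_{E^{(l)}}$ converge to those of $\tau$. By (1.1), the moments of $\mathfrak m_E$ are universal polynomials in those of $\tau_E$. Hence $\mathfrak m_{E^{(l)}}\to\mathfrak m$ weakly. On the other hand,

$$\big|f[E^{(2k-1)}]-f[E^{(2k)}]\big|=|f[A_k]|\ge\epsilon.\tag{3.7}$$

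Choose $N_1<N_2<\cdots$ so that, for all $N\ge N_l$, the matrix $X_N^{E^{(l)}}$ has two properties. Its empirical eigenvalue distribution is within $1/l$ of $\mathfrak m_{E^{(l)}}$ in total variation, and the error in (3.6) is at most $\epsilon/4$ with probability at least $1-1/l$.

Set $X_N=X_N^{E^{(l)}}$ for $N_l\le N<N_{l+1}$. Then $\mathfrak m_N\to\mathfrak m$, but by (3.7) the sequence $S_N(f)$ is not Cauchy in probability. This contradicts (a). ∎

## A Appendix

Both facts below are standard, and we include their proofs for completeness.

**Proposition A.1.** In the setting of Section 2.3, the functions $L_S\psi$, with $\psi$ a cosine polynomial, are dense in $\mathcal H_S$.

*Proof.* They belong to $\mathcal H_S$ by integration by parts.

First let $S=\{1,\dots,n\}$, so that $L_S=-\Delta+\nabla V\cdot\nabla$, and let $G\in L^2$ have mean zero. The Lax–Milgram theorem gives $\phi\in H^1$ with $\mathbb E[\nabla\phi\cdot\nabla\chi]=\mathbb E[G\chi]$ for all $\chi\in H^1$. Replacing $\chi$ by $\chi e^V$, we obtain

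$$\int\nabla\phi\cdot\nabla\chi\,dx=\int(G-\nabla V\cdot\nabla\phi)\,\chi\,dx.$$

Let $\psi_R$ be the partial sums of the cosine series of $\phi$. They converge to $\phi$ in $H^1$. Testing the last identity with cosines shows that $-\Delta\psi_R$ are the partial sums of the cosine series of $G-\nabla V\cdot\nabla\phi\in L^2$. Hence $L_S\psi_R\to G$ in $L^2$.

For general $S$, suppose that $G\in\mathcal H_S$ is orthogonal to every $L_S\psi$. Take $\psi=\psi_1\psi_2$, where $\psi_1$ and $\psi_2$ are products of cosines in the variables inside and outside $S$, respectively. The functions $\psi_2$ form a complete system. So, for almost every value of the outside variables, $G$ is conditionally orthogonal to all the countably many $L_S\psi_1$. By the first case, $G$ is constant on almost every fiber. Since $G\in\mathcal H_S$, it is zero. ∎

**Proposition A.2.** For $0<\alpha<1$ there is $c_\alpha>0$ such that $\operatorname{osc}(W_\alpha,J)\ge c_\alpha|J|^\alpha$ for every interval $J$ with $0<|J|\le1$.

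*Proof.* Choose a Schwartz function $\chi$ whose transform $\hat\chi(s)=\int e^{ist}\chi(t)\,dt$ is supported in $(1/2,2)$ and satisfies $\hat\chi(1)=1$. Let $y$ be the center of $J$, and let $A$ be the average of $W_\alpha$ over $J$. For every integer $k\ge0$,

$$\Big|\int\big(W_\alpha(y+2^{-k}t)-A\big)\chi(t)\,dt\Big|=\tfrac12\,2^{-k\alpha}.$$

Given $T\ge1$, choose $k\ge0$ so that $T':=2^k|J|/2$ lies in $[T,2T)$. For $|t|\ge T'$, Hölder continuity bounds the modulus of the integrand by $C_\alpha2^{-k\alpha}|t|^\alpha|\chi(t)|$. Fix $T=T(\alpha)$ so large that this region contributes at most $\frac142^{-k\alpha}$. The remaining region corresponds to $J$, so

$$\tfrac14\,2^{-k\alpha}\le4T\,\|\chi\|_\infty\operatorname{osc}(W_\alpha,J).$$

Since $2^{-k}>|J|/(4T)$, the claim follows. ∎
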